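# Worst-case cost and complexity of linear quadratic networked control with distributed plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal controller of Palmisano, Steinberger and Horn for networks with Markovian delays and drop-outs requires that the age of the applied packet is passed from the actuator to the sensor within one time step. The loss caused by a slower transfer is studied for a finite horizon, $m$ inputs, $D$ possible packet ages and a white disturbance that is added to the input and weighted with it. For a uniformly distributed disturbance, a controller without any such transfer increases the cost by a factor of at most $\lceil D^{1/m}\rceil^2+1$. Control loops are constructed in which a transfer time of two steps already forces this factor on every controller, up to $1-o(1)$ for $m=1$ and up to a constant for every fixed $m$. For uniform and for Gaussian disturbances, it then becomes NP-hard to approximate the optimal cost within $D^{2/m-\rho}$ for any $0<\rho<2/m$. The examples use tailored Markov chains and a pole that grows polynomially with $D$. For $m=1$ their plant is scalar.

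## 1 Introduction

In a networked control system, packets can be delayed or dropped, so the controller does not know in advance which of its outputs will act on the plant. Optimal linear quadratic control laws are known if this information is returned immediately by a "TCP like" protocol, see [2] and [3]. Palmisano, Steinberger and Horn [1] avoid such protocols. The age of the applied packet is passed from the actuator to the sensor and travels back with the next measurement. The optimal law is linear and follows from a Riccati-type recursion. It requires a *non-distributed* plant, meaning that the transfer to the sensor takes at most one time step.

This paper determines how far that requirement can be relaxed. The control loop of [1] is used with the following changes:

- The transfer takes $\ell$ steps, where $\ell=\infty$ means that there is no transfer.
- A white disturbance is added to the input, and the cost weights the sum of both.
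- The packets that are in transit at the initial time are chosen together with the control law.

For $\ell=1$, the law of [1] remains optimal. Let $D$ be the number of possible packet ages at the actuator. For a single input, the results are as follows:

- With a uniformly distributed disturbance, the worst-case ratio between the optimal costs for $\ell\ge2$ and for $\ell=1$ is $(1+o(1))D^2$. In the worst case, one additional step is therefore as harmful as having no transfer.
- The factor $D^2+1$ is guaranteed by rounding the outputs of the law of [1].
- For $\ell\ge2$, approximating the optimal cost within $D^{2-\rho}$ is NP-hard even for a scalar plant. This also holds for a Gaussian disturbance.

For a fixed number $m$ of inputs, the exponent $2$ becomes $2/m$. The lower bounds use tailored Markov chains and a pole of size polynomial in $D$. They do not cover a fixed plant, independent delays or an infinite horizon. No upper bound on the ratio is claimed for Gaussian disturbances.

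Delayed acknowledgements are named as future work in [3]. It is known that optimal laws are in general nonlinear if acknowledgements are missing or unreliable, see [2] and [4]. For this reason, [5] and [6] optimize over linear controllers. The lower bounds given here hold for all controllers.

Another approach is taken in [7], where the input is enlarged so that the fate of a packet can be detected despite bounded noise. The upper bound below combines this idea with quantization index modulation [8] and dithering [9].

Hardness results are also known for the discrete Witsenhausen problem [10]. The closest one is due to Olshevsky [11], who proves hardness within $n^{2-\epsilon}$ and approximability within $n^{11}$ on instances with $n$ initial states. That problem has two controllers with different information and integer variables, and a graph is encoded in the noise distribution. The graph parameter of Section 4.1 is a real-valued version of his $l_2$-chromatic number, and its comparison with the chromatic number follows his approach. Here there is one controller with perfect recall, the noise distribution is fixed, the graph is encoded in the network, and the two exponents match.

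## 2 Problem formulation

### 2.1 Control loop

The plant is
$$x_{k+1}=Ax_k+B(u_k+w_k),\qquad k=0,\dots,N, \tag{1}$$
with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and $\operatorname{rank}B=m$. The disturbances $w_k$ are independent and identically distributed. They are either *uniform* on the open cube $\mathcal C=(-\frac12,\frac12)^m$ or *Gaussian* with mean zero and the same covariance $I/12$.

At time $k$, the newest packet at the controller has age $r_k\in\{\underline r,\dots,\overline r\}$. The newest packet at the actuator has age $d_k\in\{\underline d,\dots,\overline d\}$, and
$$D=\overline d-\underline d+1 .$$
The packet $\tilde u_k$ sent by the controller contains one entry $\tilde u_k^{(p)}\in\mathbb R^m$ for each possible age $p$. As in [1], the actuator applies
$$u_k=\tilde u^{(d_k)}_{k-d_k}. \tag{2}$$
Each pair of a time $k$ and an age $d_k$ thus has its own packet entry.

### 2.2 Information set

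The values $x_0$, $r_0$ and $d_{-1}$ are given. The newest state known to the controller at time $k\ge0$ has the time stamp $t_k=\max(k-r_k,0)$. For a transfer time $\ell\in\{1,2,\dots,\infty\}$, the information set is
$$\mathcal I_k^{(\ell)}=\big\{(r_j)_{0\le j\le k},\ (x_j)_{0\le j\le t_k},\ (d_j)_{0\le j\le t_k-\ell},\ (\tilde u_j)_{j<k}\big\}. \tag{3}$$
The sensor may therefore send its whole history, which strengthens the lower bounds. The laws constructed below need at most two states per sensor packet.

A control law chooses $\tilde u_k$ for $-\overline d\le k\le N$ as a measurable function of $\mathcal I_k^{(\ell)}$ and possibly of an independent random seed. Packets with $k\le0$ depend only on the given data and the seed.

### 2.3 Transition probabilities

The sequences $\mathbf d$ and $\mathbf r$ are time-homogeneous Markov chains, independent of each other and of $\mathbf w$. Their transition probabilities $\Phi$ and $\Psi$ satisfy the condition imposed in [1],
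$$\Phi(p,p')>0\iff p'\le p+1,\qquad \Psi(p,p')>0\iff p'\le p+1, \tag{4}$$
within the respective ranges of ages. In particular, $t_k$ is non-decreasing.

## 3 Controller design

### 3.1 Optimization problem

The cost function is
$$J=x_{N+1}^T\bar Qx_{N+1}+\sum_{k=0}^N\Big(x_k^TQx_k+(u_k+w_k)^TR\,(u_k+w_k)\Big) \tag{5}$$
with $Q,\bar Q\succeq0$ and $R\succ0$. Weighting $u_k+w_k$ instead of $u_k$ adds the constant $(N+1)\operatorname{tr}R/12$ to $\mathbb E\{J\}$ and does not change which laws are optimal.

The infimum of $\mathbb E\{J\}$ over all laws for the transfer time $\ell$ is denoted by $V_\ell$, so
$$0<V_1\le V_2\le\dots\le V_\infty .$$
Below, $|\cdot|$ is the Euclidean norm and $[\cdot]$ is the indicator of an event. Further, $\gamma_1=1$ and $\gamma_m=6/(\pi e)>0.7$ for $m\ge2$.

#### 3.1.1 Properties of the optimization problem

The following three properties are shown.

- **Theorem 1.** Let the disturbance be uniform and $M=\lceil D^{1/m}\rceil$. For every control loop of Section 2,
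$$V_\infty\le(M^2+1)\,V_1 .$$
A randomized law with this guarantee can be computed with a number of arithmetic operations polynomial in $n,N,\overline d,\overline r$. It only needs the sensor to send $(x_k,x_{k-1})$.

- **Theorem 2.** Let $m$ be fixed and the disturbance be uniform or Gaussian. For every sufficiently large $D$, there is a control loop with $n=m$ and
$$V_2\ge\gamma_m\big(1-O(D^{-1}\log^2D)\big)\,D^{2/m}\,V_1 .$$

- **Theorem 3.** Let $m$, $\ell\in\{2,\dots,\infty\}$ and $0<\rho<2/m$ be fixed, and let the disturbance be uniform or Gaussian. It is NP-hard to compute a number between $V_\ell$ and $D^{2/m-\rho}V_\ell$. It is also NP-hard to compute the packets $\tilde u_k$, $k\le0$, of a deterministic law with cost at most $D^{2/m-\rho}V_\ell$. Both statements hold for $n=m$ and rational data whose numerators and denominators are polynomially bounded in $D$.

Theorems 2 and 3 also hold, with the same proofs, if (5) weights $u_k$ alone. An extension to transfers that are on time but carry fewer bits is given in Section 4.7.

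#### 3.1.2 Iteration law for non-distributed plants

First, the result of [1] is extended to disturbed plants. Let $\ell=1$. In this subsection, the $w_k$ may have any common distribution with mean zero and covariance $\sigma^2I$. Define
$$\hat x_k=(x_{t_k},\tilde u_{k-1},\dots,\tilde u_{k-\overline d-\overline r}),\qquad \tilde d_k=d_{t_k-1},$$
where packets before time $-\overline d$ are zero. By (1) and (2), each of $x_k$, $u_k+w_k$ and $\hat x_{k+1}$ is linear in $\hat x_k$, $\tilde u_k$ and $w_{t_k},\dots,w_k$. The coefficients depend only on $k$, $r_k$, $r_{k+1}$ and $d_{t_k},\dots,d_k$.

The set $\mathcal I_k^{(1)}$ is determined by the seed, by $r_0,\dots,r_k$ and by the $d_j,w_j$ with $j<t_k$. Given this set and the seed, the following are therefore independent:

- the ages $(d_j)_{j\ge t_k}$, which form a Markov chain started from $\tilde d_k$;
- the age $r_{k+1}$, which has the distribution $\Psi(r_k,\cdot)$;
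- the disturbances $(w_j)_{j\ge t_k}$, which have their original distribution.

Suppose that the optimal cost-to-go at time $k+1$ is
$$\hat x_{k+1}^TK_{k+1}(r_{k+1},\tilde d_{k+1})\hat x_{k+1}+\sigma^2\kappa_{k+1}(r_{k+1},\tilde d_{k+1})$$
with $K_{k+1}\succeq0$ and $\kappa_{k+1}\ge0$. The conditional expectation of the terminal cost has this form. Add the stage cost and take the expectation given $\mathcal I^{(1)}_k$. All terms linear in the disturbances vanish.

What remains is a positive semi-definite quadratic form in $(\hat x_k,\tilde u_k)$ plus a non-negative multiple of $\sigma^2$. Its coefficients depend only on $k,r_k,\tilde d_k$. It has a linear minimizer
$$\tilde u_k=-L_k(r_k,\tilde d_k)\,\hat x_k, \tag{6}$$
and the minimum again has the assumed form. At $k=0$, the quadratic form is also minimized over the packets in transit.

Each required expectation is a sum of polynomially many terms, each involving $r_{k+1}$ and at most three values of $\mathbf d$. The recursion thus takes polynomially many arithmetic operations.

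Summing up, the law (6) is optimal for $\ell=1$, and its cost is
$$V^{x}+\sigma^2V^{w},\qquad V^{x},V^{w}\ge0. \tag{7}$$
The law and the numbers $V^x,V^w$ do not depend on the distribution of the disturbance.

### 3.2 Control law for distributed plants

In order to show Theorem 1, the age is encoded in the input. Since $M^m\ge D$, distinct vectors $z_p\in\{0,\dots,M-1\}^m$ can be assigned to the ages $p$. The controller draws independent vectors $\zeta_t$, uniform on $[0,M)^m$. Let $\langle y\rangle$ be the representative of $y$ modulo $M\mathbb Z^m$ in $[-M/2,M/2)^m$.

The controller runs (6) internally and obtains packets $\bar u_k$. The vector $\hat x_k$ is formed from the measured state and these internal packets. The transmitted entries are
$$\tilde u_k^{(p)}=\bar u_k^{(p)}+\big\langle\zeta_{k+p}+z_p-\bar u_k^{(p)}\big\rangle . \tag{8}$$
With a left inverse $B^+$ of $B$, equations (1), (2) and (8) yield
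$$B^+(x_{t+1}-Ax_t)-\zeta_t\equiv z_{d_t}+w_t \pmod{M\mathbb Z^m}.$$
Since $w_t\in\mathcal C$, rounding to the nearest integer vector recovers $d_t$ without error. The value $\tilde d_k$ needed in (6) is thus obtained from $x_{t_k}$ and $x_{t_k-1}$. For $t_k=0$, it is given.

The applied input is
$$u_t=\bar u^{(d_t)}_{t-d_t}+\eta_t,\qquad \eta_t=\big\langle\zeta_t+z_{d_t}-\bar u^{(d_t)}_{t-d_t}\big\rangle .$$
The internal packets up to time $t$ are determined by $\mathbf r,\mathbf d,\mathbf w$ and $(\zeta_j)_{j<t}$. Given these variables, $\eta_t$ is uniform on $[-M/2,M/2)^m$. Hence the $\eta_t$ are independent of each other and of $(\mathbf r,\mathbf d,\mathbf w)$.

The states and the internal packets therefore form exactly the loop of Section 3.1.2 with the disturbance $w_t+\eta_t$, whose covariance is $(M^2+1)I/12$. The value of (5) is the same in both descriptions. By (7),
$$\mathbb E\{J\}=V^x+\tfrac1{12}(M^2+1)V^w\le(M^2+1)V_1 ,$$
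which proves Theorem 1. ∎

## 4 Worst-case control loops

First, a number $\xi(\Gamma)$ is assigned to every graph $\Gamma$. Then a control loop and a number $U>0$ are constructed for given $\Gamma$ and $\delta\in\{\frac12,\frac13,\dots\}$. It is shown that

- every law with a transfer time of at least two steps is expensive:
$$V_2\ge(1-\delta)^3\big(1+\xi(\Gamma)\big)U, \tag{9}$$
- explicit laws achieve
$$V_1\le(1+\delta)U,\qquad V_\infty\le(1+\delta)\big(1+\Delta^2\xi(\Gamma)\big)U. \tag{10}$$

Here $\Delta=1$ for the uniform disturbance, and $\Delta^2$ is a logarithmic factor for the Gaussian one. Theorems 2 and 3 then follow by choosing $\Gamma$.

### 4.1 Spread of a graph

Let $\Gamma$ have the vertex set $\mathcal V=\{1,\dots,\nu\}$. A family $c=(c_v)_{v\in\mathcal V}$ in $\mathbb R^m$ with mean $\bar c$ has the *spread*
$$\operatorname{sp}(c)=\frac{12}{m\nu}\sum_v|c_v-\bar c|^2 .$$
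It is *$\lambda$-separated* if $\|c_v-c_{v'}\|_\infty\ge\lambda$ for all adjacent $v,v'$. The minimal spread of a $1$-separated family is denoted by $\xi(\Gamma)$.

If $v$ is uniform on $\mathcal V$ and independent of a disturbance $w$, then $y=c_v+w$ satisfies
$$\mathbb E\{|y-\mathbb E y|^2\}=\tfrac m{12}\big(1+\operatorname{sp}(c)\big). \tag{11}$$

With the independence number $\alpha$ and the chromatic number $\chi$ of $\Gamma$,
$$\gamma_m(\nu/\alpha)^{2/m}\le1+\xi(\Gamma)\le\chi^2\le\nu^2 . \tag{12}$$

For the upper bound, assign the colour classes to the points $1,\dots,\chi$ of the first coordinate axis by a random bijection. The family is $1$-separated, and its expected spread is at most $\chi^2-1$.

For the lower bound, let $c$ be $1$-separated and $w$ be uniform. The vertices whose cubes $c_v+\mathcal C$ contain a given point form an independent set. The density of $y$ is therefore at most $\alpha/\nu$. For $m=1$, this gives $\mathbb P(|y-\mathbb Ey|>t)\ge1-2t\alpha/\nu$, so the variance is at least $(\nu/\alpha)^2/12$.

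For general $m$, the differential entropy of $y$ is at least $\ln(\nu/\alpha)$. By (11) and the Gaussian maximum entropy bound, it is at most $\frac m2\ln\big(2\pi e(1+\operatorname{sp}(c))/12\big)$. This proves (12).

Finally, dropping terms from the sum that defines the spread shows that every induced subgraph $\Gamma'$ with $\nu'$ vertices satisfies
$$1+\xi(\Gamma)\ge\frac{\nu'}{\nu}\big(1+\xi(\Gamma')\big). \tag{13}$$

### 4.2 Plant and networks

Let $\Gamma$ be described by pairs $(P_j,S_j)$, $j=1,\dots,q$, of vertex sets with $P_j\cap S_j=\emptyset$. Two vertices are adjacent exactly if, for some $j$, one lies in $P_j$ and the other in $S_j$. In addition, set $S_0=\mathcal V$ and $S_{q+1}=\emptyset$. The parameters are
$$\Lambda=2q+4,\quad N=\Lambda+1,\quad \varepsilon=\frac{\delta^{m+2}}{9\cdot4^mN\nu^3},\quad a=\varepsilon^{-3},\quad U=\frac m{12}\varepsilon^2a^{2N}. \tag{14}$$
The plant has $n=m$ and
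$$A=aI,\qquad B=Q=R=I,\qquad \bar Q=\varepsilon^{-2}I,\qquad x_0=0 .$$
Nominal chains are defined first. They are then perturbed so that (4) holds.

**Network from sensor to controller.** Let $\underline r=0$ and $\overline r=r_0=N-1$. Nominally, $r_{k+1}=r_k+1$ modulo $N$. Hence $t_k=1$ for $1\le k\le N$.

**Network from controller to actuator.** Let $\underline d=0$ and $\overline d=d_{-1}=\Lambda N+\nu$, so
$$D=\nu+(2q+4)(2q+5)+1 . \tag{15}$$
For each $j\in\{0,\dots,q+1\}$, there is a *slow lane* with the number $i=j$ and a *prompt lane* with the number $i=q+2+j$. The nominal chain draws a uniformly distributed vertex $v$. It then enters a lane with the following probabilities, where $1\le j\le q$.

| Lane | Probability given $v$ |
|---|---|
| prompt lane $j$ | $\varepsilon\,[v\in P_j]$ |
| slow lane $j$ | $\varepsilon^3\,[v\in S_j]$ |
| slow lane $0$ | $\varepsilon^2$ |
| prompt lane $q+1$ | the remainder |

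The resulting ages are
$$
\begin{aligned}
d_0&=\Lambda N+v-1,\\
d_k&=\Lambda(N-k)+i\qquad(1\le k\le N-2),\\
d_{N-1}&=\begin{cases}\Lambda+i&\text{in a slow lane}\\ i&\text{in a prompt lane,}\end{cases}\\
d_N&=j .
\end{aligned} \tag{16}
$$
Different times use disjoint sets of ages, and for $1\le k\le N-1$ the age determines the lane. Thus (16) defines a time-homogeneous Markov chain. Ages without a specified successor are followed by $0$. No nominal transition increases the age.

In a slow lane, $k-d_k\le0$ for all $k\le N-1$. The first input that can depend on $x_1$ is therefore $u_N$. In a prompt lane, $u_{N-1}$ can already depend on $x_1$, and cancelling $x_1$ at that time is cheaper by the factor $a^2$. Both lanes with index $j$ use the same packet entry at time $N$. This entry should cancel $x_1$ in the slow lane and should not cancel it a second time in the prompt lane.

**Perturbation.** Each transition of each chain is replaced, independently and with probability $\varepsilon^5$, by a uniform choice among the successors permitted by (4). The resulting chains satisfy (4).

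Let $\mathcal N$ be the event that none of the transitions to $d_0,\dots,d_N$ and $r_1,\dots,r_N$ is replaced. The expectation given $\mathcal N$ is denoted by $\mathbb E^0$. By (14),
$$\mathbb P(\mathcal N^c)\le(2N+1)\varepsilon^5,\qquad \frac{\mathbb P(\mathcal N)}{1+\varepsilon^2}\ge1-\delta . \tag{17}$$

### 4.3 Lower bound on the expected value

Consider a deterministic law for $\ell\ge2$. Let $c_v$ be the input $u_0$ that is applied if the vertex is $v$. It is an entry of a packet sent before time $0$, so it is a constant. It is shown that
$$\mathbb E\{J\}\ge(1-\delta)\big(1+\operatorname{sp}(c)\big)U \tag{18}$$
and that
$$\mathbb E\{J\}\ge(1-\delta)\,\nu^2U\qquad\text{if $c$ is not $(1-\delta)$-separated.} \tag{19}$$

On $\mathcal N$, the information sets for $1\le k\le N$ are determined by
$$y=x_1=c_v+w_0 ,$$
because $t_k=1$ and $\ell\ge2$. Therefore $u_N=a^Ng_j(y)$, with the same function $g_j$ in both lanes with index $j$.

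In the slow lane $j$, the inputs $u_1,\dots,u_{N-1}$ are constants that do not depend on $v$. Hence
$$x_{N+1}=a^N\big(y+b_j+g_j(y)\big)+\sum_{k=1}^Na^{N-k}w_k$$
with a constant $b_j$. The disturbances $w_1,\dots,w_N$ have mean zero and are independent of $y$ and of the lane. Keeping only the last input cost and the terminal cost yields
$$a^{-2N}\,\mathbb E^0\{J\}\ge\mathbb E^0\Big\{|g_j(y)|^2+[\text{slow lane}]\,\varepsilon^{-2}\,|y+b_j+g_j(y)|^2\Big\}. \tag{20}$$
Both claims now follow from the inequality
$$\lambda|g|^2+\mu|z+g|^2\ge\frac{\lambda\mu}{\lambda+\mu}|z|^2\qquad(\lambda,\mu>0). \tag{21}$$

In order to show (18), consider the slow lane $0$. It has probability $\varepsilon^2$, independently of $y$. By (21) and (11), its contribution to (20) is at least
$$\frac{\varepsilon^2}{1+\varepsilon^2}\,\mathbb E^0\{|y+b_0|^2\}\ge\frac{\varepsilon^2}{1+\varepsilon^2}\cdot\frac m{12}\big(1+\operatorname{sp}(c)\big).$$
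Together with $\mathbb E\{J\}\ge\mathbb P(\mathcal N)\,\mathbb E^0\{J\}$ and (17), this gives (18).

In order to show (19), choose $j\in\{1,\dots,q\}$, $v\in P_j$ and $v'\in S_j$ with $\|c_v-c_{v'}\|_\infty<1-\delta$. The cubes $c_v+\mathcal C$ and $c_{v'}+\mathcal C$ contain a common cube $\mathcal C'$ with side length $\delta$. Both disturbances have a density of at least $4^{-m}$ on $\mathcal C$, since $\sqrt{6/\pi}\,e^{-3/2}>1/4$.

The vertex $v$ with the prompt lane $j$ and the vertex $v'$ with the slow lane $j$ together contribute at least
$$\frac{\varepsilon}{4^m\nu}\int_{\mathcal C'}\Big(|g_j(y)|^2+|y+b_j+g_j(y)|^2\Big)dy\ \ge\ \frac{\varepsilon}{2\cdot4^m\nu}\int_{\mathcal C'}|y+b_j|^2dy\ \ge\ \frac{\varepsilon\,\delta^{m+2}}{2\cdot4^m\nu}\cdot\frac m{12}$$
to (20). By (14), this is at least $\nu^2a^{-2N}U$. With (17), this gives (19).

Summing up, either (19) applies, where $\nu^2\ge1+\xi(\Gamma)$ by (12), or $\operatorname{sp}(c)\ge(1-\delta)^2\xi(\Gamma)$ holds in (18). In both cases, the cost is at least the right-hand side of (9). Conditioning on the seed extends this to randomized laws, so (9) is proved.

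### 4.4 Upper bound on the expected value

Let $\Delta=1$ for the uniform disturbance and $\Delta^2=\ln(2m\varepsilon^{-10})$ for the Gaussian one. The event $\mathcal F=\{w_0\notin\Delta\mathcal C\}$ has probability $0$ in the first case. In the second case, its probability is at most $2me^{-3\Delta^2/2}\le\varepsilon^{10}$.

A family $c$ and a test for each $j\in\{0,\dots,q+1\}$ are chosen as follows:

- For $\ell=\infty$, the family is $\Delta$-separated with mean zero and spread $\Delta^2\xi(\Gamma)$. Test $j$ is passed if $x_1\in c_v+\Delta\mathcal C$ for some $v\in S_j$.
- For $\ell=1$, the family is $c=0$. Test $j$ is passed if $d_0$ is the age of a vertex in $S_j$.

With $y=x_1$, the law has the following entries.

| Time of application | Age | Entry |
|---|---|---|
| $0$ | $\Lambda N+v-1$ | $c_v$ |
| $N-1$ | $q+2,\dots,2q+3$ | $-a^{N-1}y$ |
| $N$ | $j\in\{0,\dots,q+1\}$ | $-a^Ny\,[\text{test $j$ is passed}]$ |

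All other entries are zero. The entries of the last two rows are also set to zero if $t_k\ne1$ at their time of transmission $k$.

For every realization of the networks, nominal or not, $u_1=\dots=u_{N-2}=0$ and
$$u_{N-1}=-\beta_1a^{N-1}y,\qquad u_N=-\beta_2a^Ny,\qquad\beta_1,\beta_2\in\{0,1\}.$$
The triple $(y,\beta_1,\beta_2)$ is independent of $w_1,\dots,w_N$. The expected cost therefore splits into a part due to $y$ and a part due to these disturbances. Since $a\ge2$, the second part is at most
$$\frac m{12}\Big(N+\frac43\sum_{k=2}^Na^{2k-4}+\frac43\varepsilon^{-2}a^{2N-2}\Big)\le\frac m{12}\cdot2\varepsilon^{-2}a^{2N-2}=2\varepsilon^2U .$$
In the first part, the coefficient of $|y|^2$ is
$$1+\sum_{k=1}^Na^{2k-2}+a^{2N}\big(\beta_2+\varepsilon^{-2}(1-\beta_1-\beta_2)^2\big),$$
and $1+\sum_{k=1}^Na^{2k-2}\le2\varepsilon^6a^{2N}$. Thus
$$\frac{\mathbb E\{J\}}U\le2\varepsilon^2+\frac{12}m\,\mathbb E\Big\{|y|^2\Big(2\varepsilon^4+\varepsilon^{-2}\beta_2+\varepsilon^{-4}(1-\beta_1-\beta_2)^2\Big)\Big\}. \tag{22}$$
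The factor of $|y|^2$ in (22) never exceeds $3\varepsilon^{-4}$. Let $Y=1+\operatorname{sp}(c)$, so that $\mathbb E^0\{|y|^2\}=mY/12$. The last term of (22) is split into the contributions $E_1,E_2,E_3$ of three events.

**Expected value $E_1$, on $\mathcal N\cap\mathcal F^c$.** In the slow lane $j$, the vertex lies in $S_j$ and test $j$ is passed. In the prompt lane $j$, the vertex is adjacent to every vertex of $S_j$ and the test fails. For $\ell=\infty$, this uses that the cubes $c_v+\Delta\mathcal C$ of adjacent vertices are disjoint.

Hence $\beta_1+\beta_2=1$, with $\beta_2=1$ exactly in the slow lanes. Given $v$ and $w_0$, these lanes have nominal probability at most $\varepsilon^2+q\varepsilon^3$. Therefore
$$E_1\le(1+q\varepsilon+2\varepsilon^4)\,Y .$$

**Expected value $E_2$, on $\mathcal N\cap\mathcal F$.** The event $\mathcal F$ is symmetric in $w_0$ and independent of $v$. Using the Cauchy–Schwarz inequality and $\mathbb E\{|w_0|^4\}\le3(m/12)^2$,
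$$\mathbb E^0\{|y|^2[\mathcal F]\}=\frac m{12}\operatorname{sp}(c)\,\mathbb P(\mathcal F)+\mathbb E\{|w_0|^2[\mathcal F]\}\le\frac m{12}\cdot2\varepsilon^5Y .$$
Therefore $E_2\le6\varepsilon Y$.

**Expected value $E_3$, on $\mathcal N^c$.** Given the networks, $u_0$ is either zero or one of the $c_v$. The conditional expectation of $|y|^2$ is thus at most $\max_v|c_v|^2+m/12\le m\nu Y/12$. By (17),
$$E_3\le3(2N+1)\nu\varepsilon Y .$$

Summing up,
$$\mathbb E\{J\}\le\big(1+(q+10)\varepsilon+3(2N+1)\nu\varepsilon\big)YU\le(1+9N\nu\varepsilon)YU\le(1+\delta)YU .$$
Since $Y=1$ for $\ell=1$ and $Y=1+\Delta^2\xi(\Gamma)$ for $\ell=\infty$, both bounds in (10) are proved.

### 4.5 Complete graphs

In order to show Theorem 2, let
$$q=\lceil\log_2D\rceil,\qquad \nu=D-1-(2q+4)(2q+5),\qquad\delta=1/D,$$
in accordance with (15). Let $P_j$ and $S_j$ contain the vertices $v$ for which the $j$-th binary digit of $v-1$ is $0$ and $1$, respectively. Then $\Gamma$ is complete, so $\alpha=1$. By (9), (10) and (12),
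$$\frac{V_2}{V_1}\ge\frac{(1-\delta)^3}{1+\delta}\,\gamma_m\,\nu^{2/m}.$$
Since $\nu=D-O(\log^2D)$, Theorem 2 follows. ∎

### 4.6 Products of graphs

The proof of Theorem 3 uses the following result. *For every $0<\tau<1/2$, it is NP-hard to distinguish graphs $H$ with $h$ vertices and $\chi(H)\le h^\tau$ from those with $\chi(H)\ge h^{1-\tau}$.* This is the gap form of [13, Theorem 1.2], which derandomizes [12]; see also the proof of [11, Lemma 12].

The term of order $q^2$ in (15) would cost half of the exponent if $H$ were encoded directly. For this reason, $\Gamma$ is taken to be the disjunctive square of $H$. Its vertices are the pairs $v=(v_1,v_2)$ of vertices of $H$. Two pairs are adjacent if they are adjacent in at least one coordinate. This graph is described by the sets
$$P=\{v:v_i=z\},\qquad S=\{v:v_i\text{ is adjacent to }z\},$$
where $i\in\{1,2\}$ and $z$ runs through the vertices of $H$. Hence $\nu=h^2$, $q=2h$ and $D=\Theta(h^2)$.

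Let $\delta=1/2$ and $\tau=\rho/8$. The control loop and $U$ can be computed in polynomial time. All data of the loop have polynomially bounded numerators and denominators, and $\Delta^2=O(\log h)$.

**Case $\chi(H)\le h^\tau$.** Colouring both coordinates gives $\chi(\Gamma)\le h^{2\tau}$. By (10) and (12),
$$V_\ell\le\tfrac32\Delta^2h^{4\tau}U. \tag{23}$$

**Case $\chi(H)\ge h^{1-\tau}$.** Remove independent sets with at least $2h^\tau$ vertices from $H$ as long as possible. At most $h^{1-\tau}/2$ sets are removed. The remaining set $W$ has at least $h^{1-\tau}/2$ vertices, since $H$ could otherwise be coloured with fewer than $h^{1-\tau}$ colours.

Both projections of an independent set of $\Gamma$ are independent in $H$. The subgraph of $\Gamma$ on $W\times W$ therefore has independence number at most $4h^{2\tau}$. It has at least $h^{2-2\tau}/4$ vertices. By (12), (13) and (9),
$$1+\xi(\Gamma)\ge\frac{0.7}{4h^{2\tau}}\Big(\frac{h^{2-4\tau}}{16}\Big)^{2/m}\ge Z:=\frac{h^{4/m-10\tau}}{1500},\qquad V_\ell\ge\frac{ZU}8 . \tag{24}$$

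Since $D^{2/m-\rho}=O(h^{4/m-16\tau})$, all sufficiently large $h$ satisfy
$$D^{2/m-\rho}\cdot\tfrac32\Delta^2h^{4\tau}<Z/8 .$$
A number between $V_\ell$ and $D^{2/m-\rho}V_\ell$ is thus smaller than $ZU/8$ exactly in the first case. This proves the first statement of Theorem 3.

For the second statement, read the family $c$ from the computed packets. In the first case, the law has a cost below $ZU/8$. Since $Z\le\nu^2$, (18) and (19) imply that $c$ is $\frac12$-separated and that $1+\operatorname{sp}(c)<Z/4$. In the second case, no family has both properties, because $2c$ would contradict (24). Both properties can be checked in polynomial time, which completes the proof. ∎

### 4.7 Shorter messages

Finally, suppose that one of $s$ symbols, $1\le s\le D$, can be passed to the sensor within one step. The information set (3) is then extended by $f(d_0),\dots,f(d_{t_k-1})$, where the map $f$ into $\{1,\dots,s\}$ is chosen together with the control law. Let $V_\ell^{(s)}$ be the optimal cost.

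- **Theorem 4.** For the uniform disturbance, every control loop of Section 2 satisfies
$$V_\infty^{(s)}\le\big(\lceil(D/s)^{1/m}\rceil^2+1\big)V_1 .$$
For both disturbances and all $s$, the loops of Theorem 2 satisfy
$$V_2^{(s)}\ge\gamma_m\big(1-O(D^{-1}\log^2D)\big)(D/s)^{2/m}\,V_1 .$$

For the upper bound, let $M=\lceil(D/s)^{1/m}\rceil$. Choose $f$ and $z_p$ such that $p\mapsto(f(p),z_p)$ is injective. The age is recovered from this pair, and the rest of Section 3.2 is unchanged.

For the lower bound, the functions $g_j$ in Section 4.3 may now also depend on $f(d_0)$. The proof of (18) is unaffected, since (21) holds for every $g$. The proof of (19) applies to any two vertices with the same symbol and $\|c_v-c_{v'}\|_\infty<1-\delta$.

If there is no such pair, the cubes $c_v/(1-\delta)+\mathcal C$ cover each point at most $s$ times. The proof of (12), with $s$ in place of $\alpha$, then yields
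$$1+\operatorname{sp}(c)\ge(1-\delta)^2\gamma_m(\nu/s)^{2/m}.$$
In both cases, $\mathbb E\{J\}\ge(1-\delta)^3\gamma_m(\nu/s)^{2/m}U$, and the claim follows from (10). ∎

Summing up, for one input, a uniform disturbance and $D/s\to\infty$, the worst-case cost ratio is $(1+o(1))(D/s)^2$. Asymptotically, each bit of the packet age that misses the one-step deadline of [1] multiplies this ratio by four.
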